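# Near-Optimal Product Ranking with Multiple Purchases under Arbitrary Attention Spans and Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consumer who browses a ranked list may buy several products, and she leaves when her attention or her budget runs out. If the two limits are independent and geometric, the revenue-maximizing ranking is found by sorting. For general distributions, the best published polynomial-time guarantee is 1/2, and it covers only a single purchase. In this paper, we give a deterministic polynomial-time approximation scheme (PTAS) for multiple purchases under an arbitrary joint distribution of the attention span and the purchase budget. The scheme handles any fixed number of resources, such as time and money, arbitrary distributions for the amount that each product consumes, and any fixed number of hidden consumer segments. No budget is relaxed. The general problem has no efficient PTAS unless W[1] = FPT, and it becomes inapproximable if the number of resources or of segments is unbounded. The main tool is a summary of logarithmic size that follows the distribution of a growing sum of random vectors without accumulating error. When the purchase probabilities and the joint distribution of the attention span and purchase budget are unknown, we also obtain a polynomial-time algorithm with $\tilde O(\sqrt T)$ regret against $1-\epsilon$ times the optimal revenue.

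## 1 Introduction

An online retailer chooses the order in which its products are seen, and few shoppers reach the end of the list. A product near the top uses some of the shopper's attention and, if she buys it, some of her budget. A good ranking must weigh the revenue of each product against what it takes away from the products below.

Xu et al. [21] describe this trade-off by two random limits: an attention span $V$ on the number of views and a purchase budget $B$ on the number of purchases. They show that an index rule is optimal when $V$ and $B$ are independent and geometric, and they leave other distributions to future work. The restriction is substantial. It makes a consumer who has bought ten products as likely to continue as one who has bought one, and it excludes any link between patience and spending. Without it, the exchange argument behind the index rule fails. Even for one purchase and a general attention span, the best published polynomial-time guarantee is 1/2 [3, 19].

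In this paper, we show that the problem can be solved to any fixed accuracy with no assumption on the distribution of $(V,B)$. We prove this in a broader model. Each view consumes a random amount of $d$ resources, the consumer holds a random budget vector, and she belongs to one of $m$ hidden segments. Segments allow her interests to be correlated with each other and with her budget.

The algorithm is a dynamic program, and it has to overcome three obstacles. Firstly, positions reached with probability about $1/N$ can carry much of the revenue, where $N$ is the number of products. Constant additive errors in these probabilities are therefore too large. Secondly, a state has only logarithmically many bits to describe the consumption so far. Yet a rare large consumption near the top matters at many later positions, through thresholds that depend on later choices. Thirdly, a state cannot record which products have been used.

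Our contributions are the following.

- We give a deterministic PTAS for every fixed $d$ and $m$, with arbitrary distributions and exact budgets (Theorem 4.1).
- We show that, under standard assumptions, the scheme cannot be made an efficient PTAS, and neither $d$ nor $m$ can be unbounded (Proposition 4.2).
- For the model of [21] with an arbitrary unknown distribution of $(V,B)$, we give a polynomial-time learning algorithm with $\tilde O(\sqrt T)$ regret against $1-\epsilon$ times the optimum (Theorem 5.1).

## 2 Related Works

**Consumer choice model.** Kempe and Mahdian [15] study the cascade model with position-dependent multipliers and give a $(1/4-\epsilon)$-approximation and a quasi-polynomial scheme. Chen, Li and Yang [5] obtain $1/e$ of a clairvoyant benchmark for attention spans with increasing failure rate. They also allow the consumer to continue after a purchase. Brubach et al. [3] obtain 1/2 for one purchase and any attention span, and Penumatsa and Udwani [19] obtain $1/2-\epsilon$ when prices are chosen as well. Index rules solve the memoryless models of [4, 21]. Sequential hiring [10, 20] allows several acceptances under deterministic limits. We know of no earlier constant-factor guarantee for an arbitrary joint distribution of $(V,B)$.

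**Stochastic and incremental knapsack.** Our model is a non-adaptive stochastic packing problem [9] with a hidden random capacity. For a known capacity, the schemes of Bhalgat, Goel and Khanna [2] and Li and Yuan [18] enlarge the capacity. De [7] and De, Khanna and White [8] keep it exact when choosing one set under a chance constraint. For deterministic one-dimensional sizes, a random capacity corresponds to incremental knapsack. Aouad and Segev [1] give a PTAS for that problem; see also [11].

We borrow several tools from this literature:

- the split into heavy and light items, with compound Poisson approximation, from [18];
- the grouping of geometrically decreasing weights, as in [1], with the shifting technique of [13];
- rounding to quantiles, which is the linear grouping of [12].

Grids that become coarser with distance are also familiar, for example from exponential histograms [6]. The ingredients developed here are the trimming bound (Lemma 4.3), the short encoding of such grids (Lemma 4.5), and the resulting summaries (Proposition 4.6).

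**Online learning.** Square-root regret is known for geometric limits [21] and, relative to a constant-factor algorithm, for the model of [5]. Our learning algorithm applies the usual optimistic analysis of Markov models [14] on top of the new offline scheme.

## 3 Preliminaries

The retailer has products $[N]=\{1,\dots,N\}$. A ranking $\sigma$ puts product $\sigma_k$ in position $k$, and $\sigma_{<k}=\{\sigma_1,\dots,\sigma_{k-1}\}$. For vectors, the order $\le$, the minimum $\wedge$, the maximum $\vee$ and the positive part $(\cdot)^+$ act coordinatewise. We write $x^c$ for coordinate $c$ of $x$ and $\mathbf 1_A$ for the indicator vector of a set $A$.

**Consumer choice model for multiple purchases.** The consumer belongs to a hidden random segment $\omega\in[m]$. Given $\omega$, she has a random budget vector $C^\omega\in\mathbb Z_+^d$, whose coordinates may be dependent. Viewing product $i$ yields a nonnegative random revenue and consumes a random vector $X_i^\omega\in\mathbb Z_+^d$. The revenue and consumption of one product may be dependent. Given $\omega$, these pairs are independent across products and independent of $C^\omega$. She views position $k$ if and only if the total consumption of $\sigma_{<k}$ is at most $C^\omega$.

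*Remark.* Let $\xi_i\sim\mathrm{Ber}(\lambda_i)$ indicate a purchase of product $i$, at revenue $r_i$. The model of [21] has $m=1$, consumption $(1,\xi_i)$ and budget $(V-1,B-1)$, truncated at $N$. The model of [15] has $B=1$, with $\xi_i$ indicating departure. Further coordinates can record reading time, money spent, or the number of rejected products.

**Revenue optimization.** Let $v_i^\omega$ be the probability of segment $\omega$ times the expected revenue of a view of product $i$ in that segment. Put $D=md$ and stack independent copies of $X_i^1,\dots,X_i^m$ into one vector $X_i\in\mathbb Z_+^D$. Pad $C^\omega$ with $+\infty$ in the coordinates of the other segments, and define the random box $\mathcal D^\omega=\{x\in\mathbb R_+^D:x\le C^\omega\}$. From now on, a superscript on $X_i$ denotes a coordinate. With $X(A)=\sum_{i\in A}X_i$,

$$\mathrm{Revenue}(\sigma)=\sum_{k=1}^N\sum_{\omega=1}^m v^\omega_{\sigma_k}\,P\big(X(\sigma_{<k})\in\mathcal D^\omega\big).\tag{1}$$

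Let $\mathrm{OPT}$ be the maximum of (1). The first position is always viewed, so

$$\textstyle\sum_\omega v_i^\omega\le\mathrm{OPT}\qquad\text{for every } i.\tag{2}$$

**Basic assumption.**

**Assumption 3.1.** The numbers $d$ and $m$ are constants. Every distribution is given as a finite list of outcomes with rational probabilities, and all numbers are written in binary.

Let $n$ be the encoding length after stacking, which is polynomial in the original length. We may assume $n\ge\max\{N,16\}$ and $\mathrm{OPT}>0$.

## 4 Near-Optimal Ranking Policy Given Consumers' Characteristics

**Theorem 4.1.** *Under Assumption 3.1, for every fixed $\epsilon>0$ there is a deterministic polynomial-time algorithm that returns a ranking $\sigma$ with $\mathrm{Revenue}(\sigma)\ge(1-\epsilon)\mathrm{OPT}$.*

The degree of the polynomial depends on $\epsilon$, $d$ and $m$. The next result shows the limits of what can be asked.

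**Proposition 4.2.** *(a) For $d=2$ and $m=1$, no $(1-\epsilon)$-approximation runs in time $f(\epsilon)\,n^{O(1)}$ with $f$ computable, unless W[1] = FPT.*

*(b) If $d$ is part of the input and $m=1$, or $m$ is part of the input and $d=1$, then approximation within a factor $N^{1-\epsilon}$ is NP-hard for every $\epsilon>0$.*

We now build the algorithm. All proofs are in Appendix B. Assume that $1/\epsilon$ is an integer and at least 20, and set

$$\eta=\epsilon^2,\qquad K=\frac{4D}{\epsilon^4},\qquad \Lambda=DK+1,\qquad \delta=\frac{\eta}{\Lambda},\qquad \beta=\frac{\eta}{3D}.$$

The notation $O(\cdot)$ hides dependence on $\epsilon,d,m$. Viewing probabilities will be rounded down to the set

$$\mathcal W=\{0\}\cup\{(1-\epsilon)^k:k\in\mathbb Z_+,\ (1-\epsilon)^k\ge\epsilon/(2N)\}.$$

Put $J_0=2m|\mathcal W|=O(\log n)$.

### 4.1 Trimming Small Probabilities

For a random vector $S$ independent of $\mathcal D^\omega$, define

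$$G^\omega_\gamma(S)=\mathbb E\Big[\big(P(S\in\mathcal D^\omega\mid\mathcal D^\omega)-\gamma\big)^+\Big].$$

**Lemma 4.3.** *For every ranking $\sigma$ and every $\gamma>0$,*

$$\sum_k\sum_\omega v^\omega_{\sigma_k}G^\omega_\gamma\big(X(\sigma_{<k})\big)\ge\mathrm{Revenue}(\sigma)-2\sqrt\gamma\,\mathrm{OPT}.$$

*Remark.* A constant additive error is thus harmless if it is incurred separately for each realized budget. This holds even when the viewing probabilities themselves are tiny.

### 4.2 Summaries of a Prefix

Let $Q^c$ consist of $0$, all values taken by the $X_i^c$, and enough larger integers that $|Q^c|=2^h-1$, with the same $h=O(\log n)$ for all $c$. Let $Q=\prod_cQ^c$.

For a threshold $\theta\in Q$, call product $i$ *$\theta$-heavy* if $P(X_i\not\le\theta)>\delta$, and *$\theta$-light* otherwise. For a measure $\mu$ on $Q$, let $\mu|_\theta$ be its restriction to $\{x:x\not\le\theta\}$. For $y\in\mathbb R_+^N$, let

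$$\nu_{y,\theta}=\sum_{i\ \theta\text{-light}}y_i\,\mathrm{Law}(X_i)|_\theta .$$

Write $\nu\preceq\mu$ if the mass of $\nu$ can be moved, from points $x$ to points $x'\ge x$, so that the result is at most $\mu$ everywhere. This relation is transitive and additive. It is described by linear constraints on transport variables.

A *summary* is a tuple $\Sigma=(\theta,H,\mu,M)$, where $\theta\in Q$, $H\subseteq[N]$, $\mu$ is a measure on $Q$ of mass at most $\Lambda$, and $M\in\mathbb R_+^D$. It *covers* $y\in\mathbb R_+^N$ if

- **(C1)** $y_i\le(\mathbf 1_H)_i$ for every $\theta$-heavy $i$;
- **(C2)** $\nu_{y,\theta}\preceq\mu$;
- **(C3)** $\sum_iy_i\,\mathbb E[X_i\wedge\theta]\le M$.

The empty summary $(0,\emptyset,0,0)$ covers $y=0$.

Let $\Sigma'=(\theta',H',\mu',M')$ be another summary, and put $\bar y=y+\mathbf 1_{H'}$ and $\phi(x)=x\wedge\theta-x\wedge\theta'$. We say that $\Sigma$ *extends $\Sigma'$ by $y$* if $\theta\ge\theta'$ and

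- **(E1)** $\bar y_i\le(\mathbf 1_H)_i$ for every $\theta$-heavy $i$;
- **(E2)** $\mu'|_\theta+\nu_{\bar y,\theta}\preceq\mu$;
- **(E3)** $M'+\int\phi\,d\mu'+\sum_{i\in H'}\mathbb E\phi(X_i)+\sum_iy_i\,\mathbb E[X_i\wedge\theta]\le M$.

For fixed summaries, these conditions are linear in $y$ and the transport variables.

A summary represents the random vector

$$Z_\Sigma=(1-\epsilon)(M\vee K\theta)+\sum_{i\in H}(X_i-\theta)^++\sum_{k=1}^{\Lambda/\delta}Y_k .$$

All summands are independent. Each $Y_k$ equals $(x-\theta)^+$ with probability $\mu(x)\delta/\Lambda$ for $x\in Q$, and equals $0$ with the remaining probability.

**Lemma 4.4.** *(a) If $\Sigma'$ covers $y'$ and $\Sigma$ extends $\Sigma'$ by $y$, then $\Sigma$ covers $y'+y$.*

*(b) Suppose $\Sigma$ covers $y$. Let a random set $A$, independent of the $X_i$, contain each $i$ independently with probability at most $(1-2\epsilon)y_i$. Then for every down-closed set $\mathcal D\subseteq\mathbb R_+^D$,*

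$$P(X(A)\in\mathcal D)\ge P(Z_\Sigma\in\mathcal D)-3\eta .$$

*In particular, $P(X(A)\in\mathcal D^\omega)\ge G^\omega_{3\eta}(Z_\Sigma)$.*

### 4.3 Polynomially Many Summaries Suffice

We will round $\mu$ to a grid with $O(\log\log n)$ points per coordinate. Listing these points directly takes $O(\log n\log\log n)$ bits, which is too many. The next lemma chooses them so that, on average, $O(\log n)$ bits suffice.

View $Q^c$ as the nodes of a complete binary search tree with $h$ levels. Let $\mathrm{anc}(\Gamma)$ consist of the nodes of $\Gamma$ and all their ancestors. For weights $a_j$, write $a\{\cdots\}$ for the total weight of a set of indices.

**Lemma 4.5.** *Let $z_1\le\dots\le z_J$ lie in $Q^c$, let the weights $a_j\ge1/(2J)$ sum to 1, and let $1/\alpha$ be a positive integer. There are sets $\Gamma_j\subseteq Q^c$ containing $z_j$ and $\max Q^c$, and points $\kappa(s,x)\ge x$ of $Q^c$ for $s\in[J]$ and $x\in Q^c$, such that:*

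1. *$|\Gamma_j|\le2+(6/\alpha)\log_2(32J/\alpha)$, and $\sum_ja_j|\mathrm{anc}(\Gamma_j)|\le17h/\alpha$;*
2. *$\max\{\kappa(s,x),z_j\}\in\Gamma_j$ for all $j\ge s$;*
3. *$a\{j\ge s:x\le z_j<\kappa(s,x)\}\le\alpha\cdot a\{j\ge s:z_j<x\}$.*

*Remark.* Suppose a value $x$ appears at time $s$ and is rounded up repeatedly. By property 2, it never passes $\max\{\kappa(s,x),z_j\}$. By property 3, rounding lengthens the weighted time it spends above the moving threshold $z_j$ by a factor of at most $1+\alpha$.

**Proposition 4.6.** *One can list in polynomial time a family $\mathcal F$ of summaries, each with $|H|\le DK/\delta$, that has the following property.*

*Let $A_1\subseteq\dots\subseteq A_J\subseteq[N]$ with $J\le J_0$, and let $a_1,\dots,a_J\ge0$ sum to 1. Then there are a set $\mathcal G\subseteq[J]$ of weight at least $1-\epsilon$ and update maps $\mathrm{Upd}_j$, $j\in\mathcal G$, for which the statement below holds.*

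*Take any $j_1\le j_2\le\cdots$ in $\mathcal G$, with at most $J_0$ terms, and any pairwise disjoint sets $E_k\subseteq A_{j_k}$. Let $\Sigma_0$ be the empty summary and $\Sigma_k=\mathrm{Upd}_{j_k}(\Sigma_{k-1},E_k)$. Then $\Sigma_k$ lies in $\mathcal F$, it extends $\Sigma_{k-1}$ by $\mathbf 1_{E_k}$, and*

$$P(Z_{\Sigma_k}\le b)\ge P\big(X(A_{j_k})\le b\big)-4\eta\qquad\text{for all }b\in[0,\infty]^D.\tag{3}$$

### 4.4 Algorithm

**Stages and slots.** A *profile* is a sequence $w_1\ge\dots\ge w_J$ of distinct vectors in $\mathcal W^m$. Set $w_{J+1}=0$. The ranking will consist of $J$ stages, and $w_t^\omega$ will bound from below the probability that segment $\omega$ views a product in stage $t$. Product $i$ is then worth at least

$$f_i(t)=\sum_\omega v_i^\omega w_t^\omega$$

in stage $t$. This stage has two slots. Slot $2t-1$ holds any number of products. Slot $2t$ may hold only one designated product $p_t$, whose consumption affects only later stages.

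**Releases.** Fix an *offset* $o\in\{0,\dots,1/\epsilon-1\}$. For $x>0$, let $\mathrm{fl}(x)$ be the largest number of the form $\epsilon^{o+k/\epsilon}$, $k\in\mathbb Z$, that is strictly below $x$.

Decisions are made in rounds $s=1,\dots,J$. Product $i$ is *released* in round $s$ if $f_i(s)>0$ and either $s=1$ or $\mathrm{fl}(f_i(s))<\mathrm{fl}(f_i(s-1))$. A product may be assigned once per release, so we need not remember whether it has been used.

**Open stages.** Let $\zeta=\epsilon^{1+1/\epsilon}$. Stage $t$ and its two slots are *open* in round $s$ if $t=s$, or if $t>s$ and some $\omega$ satisfies

$$w_t^\omega>w_{t+1}^\omega\quad\text{and}\quad w_t^\omega\ge\zeta w_s^\omega .$$

For each $\omega$, these stages have distinct positive values $w^\omega_t$ in $[\zeta w_s^\omega,w_s^\omega]$. Hence only $O(1)$ stages are open in a round. Once stage $t$ opens, it stays open through round $t$.

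**Plans.** A *state* of round $s$ gives a product $p_t$ for each open stage $t$ and a summary $\Sigma_{s,j}\in\mathcal F$ for each open slot $j$, such that

$$G^\omega_{3\eta}(Z_{\Sigma_{s,2s-1}})\ge w_s^\omega\qquad\text{for all }\omega.\tag{4}$$

A *plan* consists of one state per round, with consecutive states agreeing on their common $p_t$, together with vectors $y_{s,j}\in\mathbb R_+^N$. The vector $y_{s,j}$ is zero unless slot $j$ is open in round $s$. We require the following.

- **(R1)** $\sum_jy_{s,j,i}$ is at most 1 if $i$ is released in round $s$, and is 0 otherwise.
- **(R2)** $y_{s,2t,i}=0$ for $i\ne p_t$.
- **(R3)** For each open slot $j$, the summary $\Sigma_{s,j}$ extends $\Sigma_{s-1,j^-}$ by $\sum_{j'\le j}y_{s,j'}$. Here $j^-$ is the last slot up to $j$ that is open in round $s-1$. For $s=1$, the empty summary replaces $\Sigma_{s-1,j^-}$.

The *value* of the plan is

$$\sum_{s,j}\ \sum_{i\text{ released in round }s}y_{s,j,i}\,\big(f_i(\lceil j/2\rceil)-\mathrm{fl}(f_i(s))\big)^+.\tag{5}$$

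> **Algorithm 1**
> 1. List the family $\mathcal F$ of Proposition 4.6.
> 2. For each profile and offset, build a layered graph with a source node and with the states of round $s$ as layer $s$.
> 3. Weight each arc between agreeing states by the linear program that maximizes the round-$s$ part of (5) subject to (R1)–(R3). Omit the arc if the program is infeasible.
> 4. Find a maximum-weight path through all layers. Keep the best plan over all profiles and offsets.
> 5. Convert this plan into a ranking by Proposition 4.7.

Theorem 4.1 follows from the next two propositions.

**Proposition 4.7.** *From a plan of value $\Phi$, one can compute in deterministic polynomial time a ranking with revenue at least $(1-2\epsilon)\Phi-\epsilon\,\mathrm{OPT}$.*

**Proposition 4.8.** *For some profile and offset, there is a plan of value at least $(1-13\epsilon)\mathrm{OPT}$.*

For learning, we need a variant in which the viewing probability need not come from a budget distribution.

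**Proposition 4.9.** *Suppose $m=1$ and all $X_i$ lie in $\{0,1\}^D$. Let $W:\mathbb R_+^D\to[0,1]$ be nonincreasing and computable in polynomial time, with $W(0)=1$. Then Theorem 4.1 also holds for the objective $\sum_kv_{\sigma_k}\mathbb E\,W(X(\sigma_{<k}))$.*

## 5 Online Learning of the Ranking Policy

We return to the non-contextual setting of [21]. Product $i$ has a known revenue $r_i\le r_{\max}$ and an unknown purchase probability $\lambda_i$. Each of $T$ independent consumers draws $(V,B)$ from an arbitrary unknown distribution on pairs of positive integers. The retailer sees which products she views and buys, but not which limit made her leave.

### 5.1 Estimation of Parameters

For $0\le u\le k\le N-1$, let node $(k,u)$ stand for $k$ views and $u$ purchases, and put $W(k,u)=P(V>k,B>u)$. An edge $e$ leads from a node $x$ to a node $x'\in\{x+(1,0),\,x+(1,1)\}$. Put $q_e=W(x')/W(x)$, with $0/0=0$.

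A consumer who views a product at node $x$ and moves along $e$ views another product with probability $q_e$, whatever her earlier path. The outcome is observed. There are $N^2$ parameters $\lambda_i$ and $q_e$ in total.

Let $\iota=\log(2NT)$. For a parameter observed $\ell\ge1$ times, take the interval of radius $\sqrt{\iota/\ell}$ around its empirical mean, intersected with $[0,1]$. For $\ell=0$, take $[0,1]$. We mark lower and upper endpoints by underlines and overlines.

### 5.2 Algorithm

> **Algorithm 2.** For each consumer $t=1,\dots,T$:
> 1. For $x\in\mathbb R_+^2$, let $\widetilde W(x)$ be the minimum of $\prod_e\overline q_e$ over all paths from $(0,0)$ to a node $x'\le x$.
> 2. Apply Proposition 4.9 to $\widetilde W$, with values $r_i\overline\lambda_i$ and consumptions $(1,\mathrm{Ber}(\underline\lambda_i))$.
> 3. Offer the resulting ranking $\sigma^{(t)}$ and update the intervals.

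The function $\widetilde W$ is nonincreasing, equals 1 at the origin, and is computed by a shortest-path recursion.

### 5.3 Regret Analysis

**Theorem 5.1.** *For fixed $\epsilon>0$ and any $T\ge2$, Algorithm 2 takes polynomial time per consumer, and*

$$\mathbb E\sum_{t=1}^T\Big((1-\epsilon)\mathrm{OPT}-\mathrm{Revenue}(\sigma^{(t)})\Big)\le15\,r_{\max}N^{5/2}\sqrt{T\log(2NT)}.$$

*Remark.* The bound is uniform over all distributions of $(V,B)$. We do not claim that its dependence on $N$ is optimal.

## 6 Conclusion

Near-optimal ranking with multiple purchases does not require memoryless or independent limits. A PTAS exists for arbitrary budget and consumption distributions whenever the numbers of resources and segments are fixed. For limits on views and purchases, the same guarantee can be learned with square-root regret.

## A Limitations

The exponent of the running time is very large, so the result concerns approximability and we report no experiments. The ranking is fixed before the consumer arrives. The budget is checked before each view, so the last viewed product earns its revenue even if it overshoots the budget. Proposition 4.2 concerns the general model and makes no claim about the special case of Section 5.

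## B Omitted Proofs

### B.1 Proof of Proposition 4.2

(a) Two-dimensional knapsack has no such scheme unless W[1] = FPT [16]. Take an instance in which each item fits alone. Let $v_0$ be the largest profit and $\mathrm{OPT}'\ge v_0$ the optimum. Treat the items as products, and add a product of value $v_0$ that exceeds the capacity.

Listing an optimal packing followed by the new product earns $\mathrm{OPT}'+v_0$. In any ranking, the viewed products other than the last form a feasible packing, whose profit is at least the revenue minus $v_0$. A $(1-\epsilon)$-optimal ranking therefore gives a $(1-2\epsilon)$-optimal packing.

(b) Maximum independent set in an $N$-vertex graph is NP-hard to approximate within $N^{1-\epsilon}$ for every $\epsilon>0$ [22]. Let the vertices be the products.

For $m=1$, create one resource with budget 1 for each edge. A vertex has value 1 and uses one unit of each incident edge. Then OPT is at least the independence number. The viewed vertices other than the last are independent, so revenue $R$ yields an independent set of size at least $\max\{R-1,1\}\ge R/2$.

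For $d=1$, create one equally likely segment with budget 0 for each vertex $\omega$. It earns 1 from product $\omega$ and nothing from the others, and it consumes one unit exactly at the neighbors of $\omega$. The revenue is $1/N$ times the number of vertices that precede all their neighbors. These vertices are independent, and any independent set can be placed first. ∎

### B.2 Proof of Lemma 4.3

Keep each product of $\sigma$ independently with probability 1/2, and move the others to the end. Fix $k$, $\omega$ and a realization $\mathcal D$ of $\mathcal D^\omega$, and let $p=P(X(\sigma_{<k})\in\mathcal D)$.

Given the coins, let $p'$ and $p''$ be the probabilities that the consumptions of the kept part and the moved part of $\sigma_{<k}$ lie in $\mathcal D$. These consumptions are independent and nonnegative, and $\mathcal D$ is down-closed. So $p\le p'p''$, and hence $\sqrt p\le(p'+p'')/2$. By symmetry, the average of $p'$ over the coins is at least $\sqrt p$.

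Product $\sigma_k$ is kept independently of the earlier coins, and the random ranking earns at most OPT. Therefore

$$\tfrac12\sum_{k,\omega}v^\omega_{\sigma_k}\,\mathbb E\sqrt p\le\mathrm{OPT},$$

where the expectation is over $\mathcal D^\omega$. The claim follows from $p-(p-\gamma)^+=\min\{p,\gamma\}\le\sqrt{\gamma p}$. ∎

### B.3 Proof of Lemma 4.4

Let $\Pi_\theta(\mu)$ be the sum of $(x-\theta)^+$ over the points $x$ of a Poisson process with intensity $\mu$. We use two standard facts.

**(P1)** (Le Cam [17].) Let measures $\nu_1,\nu_2,\dots$ have masses $\pi_k\le\delta$ with $\sum_k\pi_k\le\Lambda$. Take independent vectors, the $k$-th equal to $(x-\theta)^+$ with probability $\nu_k(x)$ and to 0 with the remaining probability. Their sum is within total variation distance $\sum_k\pi_k^2\le\eta$ of $\Pi_\theta(\sum_k\nu_k)$. Indeed, a Bernoulli and a Poisson count of mean $\pi_k$ can be coupled to differ with probability at most $\pi_k^2$. In particular, $\sum_kY_k$ is within $\eta$ of $\Pi_\theta(\mu)$.

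**(P2)** If $\nu\preceq\mu$, there is a coupling with $\Pi_\theta(\nu)\le\Pi_\theta(\mu)$. To obtain it, move each point according to the transport, and add an independent Poisson process for the unused mass.

(a) A $\theta$-heavy product is $\theta'$-heavy. So $y_i'+y_i\le\bar y_i$ for such a product, and (E1) gives (C1).

Now split the products by their status at $\theta'$. The contribution of the $\theta'$-light products to $\nu_{y',\theta}$ is $\nu_{y',\theta'}|_\theta\preceq\mu'|_\theta$. The $\theta'$-heavy products have $y'_i\le(\mathbf 1_{H'})_i$. Thus (E2) gives (C2).

Finally, $\phi$ is nonnegative and nondecreasing, and it vanishes on $\{x\le\theta'\}$. The same split gives

$$\sum_iy_i'\,\mathbb E\phi(X_i)\le\int\phi\,d\mu'+\sum_{i\in H'}\mathbb E\phi(X_i).$$

Since $x\wedge\theta=x\wedge\theta'+\phi(x)$, (E3) gives (C3).

(b) Put $\bar M=M\vee K\theta$ and write

$$X(A)=\sum_{i\in A}X_i\wedge\theta+\sum_{i\in A\text{ heavy}}(X_i-\theta)^++\sum_{i\in A\text{ light}}(X_i-\theta)^+ .$$

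Coordinate $c$ of the first sum is a sum of independent terms in $[0,\theta^c]$. It vanishes if $\theta^c=0$. Otherwise its mean is at most $(1-2\epsilon)\bar M^c$ and its variance is at most $\theta^c\bar M^c\le(\bar M^c)^2/K$. By Chebyshev's inequality, the first sum is at most $(1-\epsilon)\bar M$ except with probability $D/(\epsilon^2K)\le\eta$. We may therefore replace it by this constant, at a cost of $\eta$.

The other two sums are independent of each other. By (C1), the second is at most $\sum_{i\in H}(X_i-\theta)^+$ in the stochastic order. By (C2), (P1) and (P2), the third is within $\eta$ of a vector dominated by $\Pi_\theta(\mu)$, and $\Pi_\theta(\mu)$ is within $\eta$ of $\sum_kY_k$. The total cost is $3\eta$. ∎

### B.4 Proof of Lemma 4.5

Cut $[0,1)$ into consecutive half-open intervals $I_1,\dots,I_J$ of lengths $a_1,\dots,a_J$. Put $z(u)=z_j$ for $u\in I_j$.

Consider the half-open dyadic intervals $\Delta\subseteq[0,1)$ of length $|\Delta|\ge\alpha/(16J)$. Let $p(\Delta)$ be the lowest common ancestor of the nodes in $z(\Delta)$. It lies between $\min z(\Delta)$ and $\max z(\Delta)$. Define

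$$\Gamma(u)=\{\max Q^c\}\cup\{p(\Delta):u<\sup\Delta\le u+(6/\alpha)|\Delta|\}.$$

Choose $u_j$ in the first half of $I_j$ to minimize $|\mathrm{anc}(\Gamma(u_j))|$, and let $\Gamma_j=\Gamma(u_j)\cup\{z_j\}$.

*Property 1.* There are at most $\log_2(32J/\alpha)$ lengths, and each contributes at most $6/\alpha$ intervals. This bounds $|\Gamma_j|$.

For a node $q$, let $F_q$ be the set of $u$ such that $z(u)$ lies in the subtree of $q$. It is an interval, because $z$ is monotone. If $q\in\mathrm{anc}(\{p(\Delta)\})$, then $\Delta\subseteq F_q$. If $\Delta$ also contributes to $\Gamma(u)$, then

$$\inf F_q-(6/\alpha)|F_q|\le u<\sup F_q .$$

These $u$ have measure at most $(6/\alpha+1)|F_q|$. The sets $F_q$ on one level of the tree are disjoint. Summing over the $h$ levels, and adding the path to $\max Q^c$, gives

$$\int_0^1|\mathrm{anc}(\Gamma(u))|\,du\le(6/\alpha+2)h.$$

By the choice of $u_j$, we get $\sum_ja_j|\mathrm{anc}(\Gamma_j)|\le2(6/\alpha+2)h+h\le17h/\alpha$.

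*Properties 2 and 3.* If $x\le z_s$, put $\kappa(s,x)=x$, and both are immediate. Otherwise let $u^*=\sup\{u:z(u)<x\}$ and $r=u^*-u_s$. Then

$$1/(4J)\le a_s/2\le r\le a\{j\ge s:z_j<x\}.$$

Choose a power of two $\ell\in(\alpha r/4,\alpha r/2]$, so that $\ell>\alpha/(16J)$. Let $\Delta$ be the first dyadic interval of length $\ell$ that starts at or after $u^*$. Put $\kappa=p(\Delta)$ if $\Delta\subseteq[0,1)$, and $\kappa=\max Q^c$ otherwise.

In both cases $\kappa\ge x$, and $\{u:x\le z(u)<\kappa\}\subseteq[u^*,u^*+2\ell)$. Since $2\ell\le\alpha r$, property 3 follows.

For property 2, only the case $z_j<\kappa=p(\Delta)$ needs an argument. There $z(u_j)<\max z(\Delta)$, so $u_j<\sup\Delta$. Also

$$\sup\Delta\le u_s+r+2\ell\le u_j+(6/\alpha)\ell .$$

Hence $\kappa\in\Gamma(u_j)$. ∎

### B.5 Proof of Proposition 4.6

**Step 1: the family.** Set

$$L=\frac K\beta,\qquad\alpha=\frac{\epsilon\beta}{4D(L+1)K},\qquad h_1=\frac{68D(L+1)h}{\alpha\epsilon},$$

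$$g=(L+1)\Big\lceil2+\frac6\alpha\log_2\frac{32J_0}{\alpha}\Big\rceil,\qquad\rho=\frac{\beta}{J_0\,g^D}.$$

Thus $h_1=O(\log n)$ and $g=O(\log\log n)$. Let $\mathcal F$ consist of the summaries with the following properties:

- $|H|\le DK/\delta$;
- $\mu$ is supported on a grid $\prod_c\Gamma^c$ with $|\Gamma^c|\le g$ and $|\mathrm{anc}(\Gamma^c)|\le h_1$, and its masses are multiples of $\rho$;
- $M^c$ is a multiple of $\rho\theta^c$ and is at most $(N+1)\theta^c$.

There are polynomially many choices of $\theta$, $H$ and $M$. There are at most $4^k$ binary trees with $k$ nodes, and each has $2^k$ subsets. So each $\Gamma^c$ has $2^{O(h_1)}=n^{O(1)}$ choices. Given the grid, the masses have at most

$$(\Lambda/\rho+1)^{g^D}=\exp\big(O((\log\log n)^{D+1})\big)=O(n)$$

choices. Hence $\mathcal F$ can be listed in polynomial time.

**Step 2: the good indices.** For each coordinate $c$ and each $l=0,\dots,L$, define

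$$\tau_j^c(\xi)=\sum_{i\in A_j}P(X_i^c>\xi),\qquad z_j^{c,l}=\min\{\xi\in Q^c:\tau_j^c(\xi)\le l\beta\},\qquad\theta_j^c=z_j^{c,L}.$$

Each $z_j^{c,l}$ is nondecreasing in $j$, and $\tau_j^c(\xi)>l\beta$ for all real $\xi\in[0,z_j^{c,l})$. A union bound and integration of $\tau_j^c$ give

$$\sum_{i\in A_j}P(X_i\not\le\theta_j)\le DK,\qquad R_j:=\sum_{i\in A_j}\mathbb E[X_i\wedge\theta_j]\ge K\theta_j.\tag{6}$$

Apply Lemma 4.5 to each sequence $(z_j^{c,l})_j$ with weights $\bar a_j=a_j/2+1/(2J)$. This gives sets $\Gamma_j^{c,l}$ and points $\kappa^{c,l}(s,x)$. Put $\Gamma_j^c=\bigcup_l\Gamma_j^{c,l}$, so $|\Gamma_j^c|\le g$.

An *atom* is a pair $(i,x)$ with $i\in A_J$, and its mass is $P(X_i=x)$. Let $s_i=\min\{j:i\in A_j\}$. The atom is *exposed* at $j\ge s_i$ if

$$x^c\le z_j^{c,l}<\kappa^{c,l}(s_i,x^c)\qquad\text{for some }c,l.$$

Let $e_j$ be the total mass exposed at $j$. Summing property 3 over all atoms gives

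$$\sum_j\bar a_je_j\le\alpha\sum_{c,l}\sum_j\bar a_j\,\tau_j^c(z_j^{c,l})\le\alpha D(L+1)K=\frac{\epsilon\beta}4 .$$

Property 1 gives $\sum_j\bar a_j\sum_c|\mathrm{anc}(\Gamma_j^c)|\le\epsilon h_1/4$.

Let $\mathcal G$ be the set of $j$ with $e_j\le\beta$ and $\sum_c|\mathrm{anc}(\Gamma_j^c)|\le h_1$. By Markov's inequality, its complement has $\bar a$-weight at most $\epsilon/2$, and hence $a$-weight at most $\epsilon$.

**Step 3: the update.** Define $\mathrm{Upd}_j(\Sigma',E)=(\theta,H,\mu,M)$ as follows, with $y=\mathbf 1_E$.

- Put $\theta=\theta_j$, and let $H$ be the set of $\theta$-heavy products in $E\cup H'$.
- To obtain $\mu$, take the left side of (E2) and move each point up, coordinate by coordinate, to the nearest point of $\prod_c\Gamma_j^c$. Then round each mass up to a multiple of $\rho$.
- To obtain $M$, take the left side of (E3) and round coordinate $c$ up to a multiple of $\rho\theta^c$. Along our sequences, this coordinate is already 0 when $\theta^c=0$.

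Along any sequence as in the statement, the thresholds are nondecreasing and $E_k$ is disjoint from the previous set $H'$. So (E1)–(E3) hold by construction.

Fix a step $k$. Write $j=j_k$, $\Sigma_k=(\theta,H,\mu,M)$, $U=E_1\cup\dots\cup E_k\subseteq A_j$ and $\nu=\nu_{\mathbf 1_U,\theta}$. A light product stays light as the threshold grows. Hence $H$ is exactly the set of $\theta$-heavy products in $U$, and (6) gives $|H|\le DK/\delta$.

**Step 4: the measure.** The measure $\mu$ has two parts. The first was created by rounding masses, and has mass at most $kg^D\rho\le\beta$. The second consists of atoms $(i,x)$ of light products in $U$, each present at most once and moved to a position $\tilde x\ge x$ with $\tilde x\not\le\theta$.

An atom of a light product in $U$ with $x\not\le\theta$ entered at the first step at which its product was present and light, and it has never been removed. Therefore $\nu\preceq\mu$.

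Every atom in $\mu$ satisfies

$$\tilde x^c\le\max\{\kappa^{c,l}(s_i,x^c),\,z_j^{c,l}\}\qquad\text{for all }c,l .$$

This follows by induction on the steps. The right side is at least $x^c$, never decreases, and lies in the current grid by property 2. Consequently,

$$\text{if the atom is not exposed at }j\text{ and }x^c\le z_j^{c,l},\text{ then }\tilde x^c\le z_j^{c,l}.\tag{7}$$

Taking $l=L$ shows that every atom in $\mu$ with $x\le\theta$ is exposed. By (6), the mass of $\mu$ is at most $DK+2\beta\le\Lambda$.

We next show that

$$\mu\{x:x^c>\xi\}\le\nu\{x:x^c>\xi\}+3\beta\qquad\text{for all }c\text{ and all real }\xi\ge\theta^c.\tag{8}$$

Rounded masses and exposed atoms contribute at most $2\beta$. Atoms whose original coordinate exceeds $\xi$ are counted by $\nu$. It remains to count unexposed atoms with $x^c\le\xi<\tilde x^c$.

Let $l$ be the smallest index with $z_j^{c,l}\le\xi$. By (7), these atoms have $z_j^{c,l}<x^c\le\xi$. Their mass is therefore at most $\tau_j^c(z_j^{c,l})-\tau_j^c(\xi)$. This is 0 if $l=0$. Otherwise it is at most $l\beta-(l-1)\beta=\beta$, because $\xi<z_j^{c,l-1}$. This proves (8).

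**Step 5: the truncated mean.** Let primes refer to step $k-1$. Integrating (8) at that step gives

$$\int\phi^c\,d\mu'=\int_{\theta'^c}^{\theta^c}\mu'\{x:x^c>\xi\}\,d\xi\le\sum_{i\in U'\setminus H'}\mathbb E\phi^c(X_i)+3\beta(\theta^c-\theta'^c).$$

This is trivial for $k=1$. Put $\psi=\sum_{i\in U}\mathbb E[X_i\wedge\theta]+3\beta\theta$. Then the left side of (E3) is at most $M'+\psi-\psi'$. By induction,

$$M\le\psi+k\rho\theta\le R_j+4\beta\theta\le(N+1)\theta.\tag{9}$$

Together with Steps 2–4, this shows that $\Sigma_k\in\mathcal F$.

**Step 6: accuracy.** Put $\bar M=M\vee K\theta$. By (6) and (9), $\bar M\le(1+\epsilon/2)R_j$, so $(1-\epsilon)\bar M\le(1-\epsilon/2)R_j$.

Coordinate $c$ of $\sum_{i\in A_j}X_i\wedge\theta$ has mean $R_j^c$ and variance at most $\theta^cR_j^c\le(R_j^c)^2/K$. By Chebyshev's inequality, this sum is at least $(1-\epsilon)\bar M$ except with probability $4D/(\epsilon^2K)=\eta$. Drop the nonnegative terms $(X_i-\theta)^+$ for $i\in A_j\setminus U$, and apply (P1) to $U\setminus H$. We obtain

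$$P(X(A_j)\le b)\le P\Big((1-\epsilon)\bar M+\sum_{i\in H}(X_i-\theta)^++\Pi_\theta(\nu)\le b\Big)+2\eta .$$

Replacing $\Pi_\theta(\mu)$ by the sum of the $Y$'s costs another $\eta$. After conditioning on the products in $H$, it therefore suffices to prove that for every vector $b'$,

$$P(\Pi_\theta(\nu)\le b')-P(\Pi_\theta(\mu)\le b')\le\eta.\tag{10}$$

Use (P2) to couple $\Pi_\theta(\nu)\le\Pi_\theta(\mu)$. By a union bound over the coordinates, the left side of (10) is at most

$$\sum_c\Big[P\big(\Pi_\theta(\nu)^c\le b'^c\big)-P\big(\Pi_\theta(\mu)^c\le b'^c\big)\Big].$$

Fix $c$. Remove from $\mu$ the $3\beta$ units of mass with the largest $c$-th coordinate, or all of $\mu$ if it has less. Call the rest $\mu_0$.

By (8), $\mu_0\{x^c>\xi\}\le\nu\{x^c>\xi\}$ for all $\xi\ge\theta^c$. Matching quantiles and using the one-dimensional case of (P2), we see that $\Pi_\theta(\mu_0)^c$ is stochastically at most $\Pi_\theta(\nu)^c$. The removed mass produces a Poisson point with probability at most $3\beta$.

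Each bracket is thus at most $3\beta$, and $3D\beta=\eta$. This proves (10), and hence (3). ∎

### B.6 Proof of Proposition 4.7

Put $\hat y_{s,j}=\sum_{s'\le s}\sum_{j'\le j}y_{s',j'}$. Let slot $j$ be open in round $s\ge2$. The slots in $(j^-,j]$ belong to stages at least $s$ and are not open in round $s-1$. So they were never open before, and $\hat y_{s-1,j}=\hat y_{s-1,j^-}$. By (R3), Lemma 4.4(a) and induction, $\Sigma_{s,j}$ covers $\hat y_{s,j}$.

**A random ranking.** All choices below are independent.

1. In each round $s$ in which product $i$ is released, it picks slot $j$ with probability $y_{s,j,i}$, and no slot with the remaining probability.
2. Each product discards all its picks with probability $2\epsilon$.
3. Each product goes to its earliest remaining pick, or to an extra final slot if it has none.

We list the slots in order, and list the products within a slot by index.

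Condition on product $i$ being placed in stage $t$. By (R2), every product before $i$ belongs to the set $A$ of other products placed in slots up to $2t-1$. The conditioning does not affect $A$. These slots receive no picks after round $t$, so $A$ contains each $i'$ independently with probability at most $(1-2\epsilon)\hat y_{t,2t-1,i'}$. By Lemma 4.4(b) and (4), segment $\omega$ views $i$ with probability at least $w_t^\omega$. So $i$ earns at least $f_i(t)$ in conditional expectation.

Suppose the release of $i$ in round $s$ picks a slot of stage $t\ge s$. Its coefficient in (5) is the length of the possibly empty interval $(\mathrm{fl}(f_i(s)),f_i(t)]$. A later release in round $s'$ has $f_i(s')\le\mathrm{fl}(f_i(s))$, so the intervals of different releases are disjoint. They all lie in $(0,f_i(t_0)]$, where $t_0$ is the earliest stage picked. Hence the coefficients of the picks of $i$ sum to at most $f_i(t_0)$.

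Taking expectations and summing over $i$ shows that the expected revenue is at least $(1-2\epsilon)\Phi$.

**Derandomization.** The slots of different products are independent, so we can fix them one at a time by conditional expectations. Each conditional expectation has the form

$$\sum_{i,j,\omega}P(i\text{ is in slot }j)\,v_i^\omega\,P(S_{i,j}\in\mathcal D^\omega),$$

where $S_{i,j}$ is a sum of at most $N$ independent vectors with explicit laws. By (2), an additive error of $\epsilon/(2N^2)$ in each $P(S_{i,j}\in\mathcal D^\omega)$ changes this expression by at most $\epsilon\,\mathrm{OPT}/(2N)$. The $N$ greedy choices then lose at most $\epsilon\,\mathrm{OPT}$ in total.

To reach this accuracy, let $\ell=2DN^3/\epsilon$ and add the summands one at a time. After each addition, round each coordinate up to the nearest of its quantiles of orders $1/\ell,2/\ell,\dots,1$. The support then has at most $\ell^D$ points.

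This rounding changes each marginal distribution function by at most $1/\ell$. Since it only moves points up, it changes the probability of any box $\{x\le b\}$ by at most $D/\ell$. Convolution does not increase the largest error over boxes. The final error is therefore at most $ND/\ell=\epsilon/(2N^2)$, and all numbers have polynomial length. ∎

### B.7 Proof of Proposition 4.8

**The profile.** Let $\sigma$ be optimal. For each position $k$, round the vector $(G^\omega_{7\eta}(X(\sigma_{<k})))_\omega$ down to $\hat w_k\in\mathcal W^m$. Rounding maps $x$ to at least $(1-\epsilon)x-\epsilon/N$. By Lemma 4.3 and (2),

$$\Phi_0:=\sum_{k,\omega}v^\omega_{\sigma_k}\hat w_k^\omega\ge(1-\epsilon)(1-2\sqrt7\,\epsilon)\mathrm{OPT}-\epsilon\,\mathrm{OPT}\ge(1-8\epsilon)\mathrm{OPT}.$$

The vectors $\hat w_k$ are nonincreasing. They split the positions into at most $m|\mathcal W|$ maximal runs with a common vector. For run $t$, let $w_t$ be this vector and $p_t$ its last product. Let $A_{2t-1}$ be the set of all products before $p_t$ in $\sigma$, and let $A_{2t}=A_{2t-1}\cup\{p_t\}$.

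Give each of the indices $2t-1$ and $2t$ half of run $t$'s share of $\Phi_0$ as its weight, and apply Proposition 4.6. Keep only the runs with both indices in $\mathcal G$. They account for at least $(1-2\epsilon)\Phi_0$. Renumber them as stages $1,\dots,J$, keeping their sets $A_j$, products $p_t$ and update maps. Their vectors form the profile.

**The assignment.** Fix an offset. Let $i$ be a product of a kept run $t$ with $f_i(t)>0$. Let $s$ be the first round with $\mathrm{fl}(f_i(s))=\mathrm{fl}(f_i(t))$. Then $i$ is released in round $s$, and $f_i(s)\le\epsilon^{-1/\epsilon}f_i(t)$. Put

$$\Omega=\{\omega:w_t^\omega>0,\ w_t^\omega\ge\zeta w_s^\omega\}.$$

The segments outside $\Omega$ contribute at most $\zeta f_i(s)\le\epsilon f_i(t)$ to $f_i(t)$. In particular, $\Omega$ is nonempty.

Let $t'\ge t$ be the first stage with $w_{t'}^\omega>w_{t'+1}^\omega$ for some $\omega\in\Omega$. It exists because $w_{J+1}=0$. The vectors $w_{t'}$ and $w_t$ agree on $\Omega$. Hence stage $t'$ is open in round $s$, and $f_i(t')\ge(1-\epsilon)f_i(t)$.

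Set $y_{s,j,i}=1$, where $j=2t'$ if $i=p_{t'}$ and $j=2t'-1$ otherwise. In both cases $i\in A_j$. Do this for every such product, and set all other variables to 0. Then (R1) and (R2) hold, and each product is assigned at most once.

**The summaries.** Let $E_{s,j}\subseteq A_j$ be the set of products assigned in round $s$ to slots up to $j$. Starting from the empty summary, define

$$\Sigma_{s,j}=\mathrm{Upd}_j(\Sigma_{s-1,j^-},E_{s,j}).$$

Following predecessors back from $(s,j)$ gives a nondecreasing sequence of at most $J_0$ indices in $\mathcal G$, with pairwise disjoint sets. By Proposition 4.6, $\Sigma_{s,j}$ lies in $\mathcal F$ and satisfies (R3). Condition (4) holds because (3) gives

$$G^\omega_{3\eta}(Z_{\Sigma_{s,2s-1}})\ge G^\omega_{7\eta}(X(A_{2s-1}))\ge w_s^\omega .$$

**The value.** Product $i$ of run $t$ contributes at least $(1-\epsilon)f_i(t)-\mathrm{fl}(f_i(t))$ to (5). For any $x>0$, we have $\mathrm{fl}(x)<x$ for every offset, and $\mathrm{fl}(x)<\epsilon x$ for all but one of the $1/\epsilon$ offsets. So the average of $\mathrm{fl}(x)$ over the offsets is at most $2\epsilon x$. Some offset therefore gives a plan of value at least

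$$(1-3\epsilon)(1-2\epsilon)\Phi_0\ge(1-13\epsilon)\mathrm{OPT}.\qquad∎$$

### B.8 Proof of Theorem 4.1

A profile is a subset of a monotone lattice path in $\mathcal W^m$ with at most $m|\mathcal W|$ points. So there are at most $(2m)^{m|\mathcal W|}=n^{O(1)}$ profiles.

A state consists of $O(1)$ products and $O(1)$ members of $\mathcal F$, so each graph has polynomial size. The vector $Z_\Sigma$ has $O(1)$ independent summands. Its law, and hence condition (4), can be computed exactly in polynomial time. Each arc requires one linear program of polynomial size. Thus Algorithm 1 runs in polynomial time.

By Propositions 4.7 and 4.8, its revenue is at least

$$(1-2\epsilon)(1-13\epsilon)\mathrm{OPT}-\epsilon\,\mathrm{OPT}\ge(1-16\epsilon)\mathrm{OPT}.$$

Rescaling $\epsilon$ completes the proof. ∎

### B.9 Proof of Proposition 4.9

Let $\mathcal D^1=\{x:W(x)>\upsilon\}$, with $\upsilon$ uniform on $(0,1)$. This is a random down-closed set containing 0, and the objective takes the form (1). The proofs of Lemmas 4.3 and 4.4 apply to all such sets. The box shape was used in only three places.

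Firstly, we must compute $G^1_{3\eta}(Z_\Sigma)$. This is done by sorting the support of $Z_\Sigma$ by the value of $W$.

Secondly, we need (10), and hence (3), for down-closed sets. Take $Q^c=\{0,1,2\}$. The choices $\Gamma_j=Q^c$ and $\kappa(s,x)=x$ satisfy Lemma 4.5, and with them no atom is ever moved. Then $\mu$ equals $\nu$ plus a measure of mass at most $\beta$. So $\Pi_\theta(\mu)$ and $\Pi_\theta(\nu)$ are within $\beta\le\eta$ in total variation.

Thirdly, the derandomization needs $P(S_{i,j}\in\mathcal D^1)$. Now $S_{i,j}\in\{0,\dots,N\}^D$, so its law can be computed exactly. ∎

### B.10 Proof of Theorem 5.1

A session is a Markov chain driven by coins with parameters $\lambda_i$ and $q_e$. Each parameter is observed at most once per session, and we may regard its observations as read from an i.i.d. sequence. By Hoeffding's inequality and a union bound, some interval misses its parameter at some time with probability at most

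$$N^2\cdot T\cdot2e^{-2\iota}=\frac1{2T}.$$

Rounds with an incorrect interval therefore contribute at most $Nr_{\max}/2$ in expectation.

Condition on a history before consumer $t$ for which all intervals are correct, and let $\widetilde R$ be the objective in line 2 of Algorithm 2. Along a path to $x'\le x$, we have $\prod\overline q_e\ge\prod q_e=W(x')\ge W(x)$. Hence $\widetilde W\ge W$ at every node. The values are overestimated and the consumptions are stochastically underestimated, so $\widetilde R\ge\mathrm{Revenue}$ for every ranking. It follows that

$$(1-\epsilon)\mathrm{OPT}\le\widetilde R(\sigma^{(t)}).$$

Consider an auxiliary consumer who browses $\sigma^{(t)}$ with parameters $\underline\lambda_i$ and $\overline q_e$, and who pays $r_i\overline\lambda_i$ for each viewed product. At the end of any path, $\widetilde W$ is at most the product of the $\overline q_e$ along that path. Her expected payment is therefore at least $\widetilde R(\sigma^{(t)})$.

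Couple her with the real consumer by using the same uniform variable for each coin. Let $\Delta_t$ be the sum of the interval widths over the coins tossed by the real consumer.

The two sessions differ with probability at most $\mathbb E\Delta_t$, and the auxiliary payment is always at most $Nr_{\max}$. When they agree, this payment exceeds $\sum_{i\text{ viewed}}r_i\lambda_i$ by at most $r_{\max}\Delta_t$. For the real consumer, the last sum has expectation $\mathrm{Revenue}(\sigma^{(t)})$. Thus

$$(1-\epsilon)\mathrm{OPT}-\mathrm{Revenue}(\sigma^{(t)})\le2Nr_{\max}\,\mathbb E\Delta_t .$$

A parameter observed $\ell\ge1$ times in total contributes at most

$$1+\sum_{k=1}^{\ell-1}2\sqrt{\iota/k}\le5\sqrt{\iota\ell}$$

to $\sum_t\Delta_t$. There are $N^2$ parameters and at most $2NT$ observations. By the Cauchy–Schwarz inequality, $\sum_t\Delta_t\le5\sqrt{2\iota N^3T}$. The regret is therefore at most

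$$10\sqrt2\,r_{\max}N^{5/2}\sqrt{\iota T}+\tfrac12Nr_{\max}\le15\,r_{\max}N^{5/2}\sqrt{\iota T}.\qquad∎$$
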